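# Near-Optimal Attack Containment in Polynomial Time for Planar AC Grids with Abundant Noiseless Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary defense aims to keep a local data attack from corrupting the state estimate of a whole power grid. Its existing guarantee rests on a sufficient condition that fails on many lines, and it leaves open how much protection an efficient estimator can give. We answer this question, up to an arbitrarily small loss, for bounded-degree networks that are planar apart from local crossings, with abundant sensors whose uncompromised readings are exact. We define a vulnerability index by counting sensors in the full nonlinear AC model. For each fixed $\varepsilon>0$, one estimator recovers every quantity whose index is below $1-\varepsilon$, without knowing the location or size of the attack. At index 1 or above, the attacker can produce data that a wrong value explains with no more bad readings than the truth. The estimator also minimizes the number of bad readings within a factor $1+2\varepsilon$. It runs in polynomial time in the real-number model, with an exponent that grows very quickly as $\varepsilon$ decreases.

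---

A state estimator converts thousands of readings into bus voltages, and an attacker who controls some readings can steer the result [2]. Jin, Lavaei, Sojoudi and Baldick [1] proposed that the proper goal is containment: the estimate may be lost near the attack, but it should survive elsewhere. They proved that a convex estimator contains an attack when a numerical vulnerability index is below one on every line leaving the attacked region. The phases are then recovered after that region is removed. In their synthetic U.S. networks, between 30% and 49% of the lines fail the test, and adding injection sensors can make matters worse. Their analysis does not say which failures come from the network and which from the estimator.

The natural benchmark is to explain the data with as few bad readings as possible. High-breakdown estimators pursue this goal, and their local breakdown points have long been studied [3, 4], but computing them exactly requires a combinatorial search. Efficient methods come with conditions on the numerical values in the measurement model [1, 5], or apply to linear measurements of pairwise differences [6]. The smallest undetectable attack can be found efficiently in fully measured DC networks [7], but this does not provide an estimator.

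Here we show that the benchmark can be approached in polynomial time, simultaneously at all locations, under the assumptions below. To our knowledge this is the first such result for AC state estimation.

## Abundant data in the nonlinear model

A *state* is a vector $v\in(\mathbb C\setminus\{0\})^n$ of bus voltages. Sensor $e$ reads $h_e(v)$. This is a real polynomial of degree at most two in the real and imaginary parts of $v$, and it is unchanged by a common rotation of the phases. Squared magnitudes, line flows and nodal injections have this form.

**(A1) Planar skeleton.** We are given a connected plane graph $G$ on the $n\ge2$ buses, with maximum degree at most $\Delta$. Each bus $i$ hosts at most $\kappa$ sensors. They involve only the voltages in $B_i$, the ball of radius $\rho$ around $i$ in $G$.

For a planar network, $G$ is the network and $\rho=1$. Crossing lines are allowed if their ends are within distance $\rho$ in $G$.

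For two states, define
$$D(u,v)=\{e: h_e(u)\ne h_e(v)\}.$$
Let $\Gamma(u,v)$ be the set of edges $ij$ of $G$ on which $(|u_i|,|u_j|,u_iu_j^*)\ne(|v_i|,|v_j|,v_iv_j^*)$.

**(A2) Abundance.** For all states, $|\Gamma(u,v)|\le L\,|D(u,v)|$.

This holds with $L=\Delta$ if every bus has a magnitude sensor and every skeleton edge is a line with active and reactive flow sensors at one end. More generally, it holds with a constant $L$ if the three variables of each edge are determined by sensors within a fixed distance. Adding sensors preserves it. No bound on line parameters, conditioning or phase differences is needed.

**(A3) Exact honest readings.** The data satisfy $y_e=h_e(v)$ outside an unknown set $S$ of sensors, where $v$ is the true state. The readings on $S$ are arbitrary.

We treat $\Delta,\rho,\kappa,L$ as constants. Running time counts arithmetic operations, comparisons, and extractions of real roots of polynomials of bounded degree.

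## From a sufficient condition to a sharp threshold

Fix $v$ and $S$, and let $u$ be a competing state. A *repair* of $u$ is a state $u'$ such that $D(u,u')\setminus S$ is nonempty and $h_e(u')=h_e(v)$ for each sensor in that set. Thus a repair wins back some honest sensors and changes no other honest reading. It may lose attacked sensors in exchange. Put
$$\pi(u)=\min_{u'\text{ a repair of }u}\frac{|D(u,u')\cap S|}{|D(u,u')\setminus S|},$$
with $\pi(u)=\infty$ if no repair exists.

A *target* $\tau$ is a nonconstant, rotation-invariant function of the state. Examples are a voltage magnitude, a line flow, and the phase difference between two distant buses. Its *counting vulnerability index* is
$$\alpha(\tau;v,S)=\max_{u:\ \tau(u)\ne\tau(v)}\pi(u). \tag{CVI}$$
Like the index of [1], this is a max–min quantity. Its definition, however, involves no estimator.

**Theorem 1 (Near-optimal containment).** *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$. There is a deterministic polynomial-time estimator $y\mapsto\hat v$ such that the following hold for every $v$, $S$ and $\tau$.*

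*(i) If $\alpha(\tau;v,S)<1-\varepsilon$, then $\tau(\hat v)=\tau(v)$, whatever the readings on $S$.*

*(ii) If $\alpha(\tau;v,S)\ge1$, the readings on $S$ can be chosen so that the same data also arise from a state $u$ with $\tau(u)\neq\tau(v)$, under an attack disjoint from $S$. That attack falsifies no more readings than any attack within $S$ that explains the data. No estimator is right in both situations.*

Part (ii) is the usual indistinguishability argument, and it specifies the sense in which the threshold is optimal. Part (i) is the main result. It follows from a statement about the count $\operatorname{bad}(u)=|\{e:h_e(u)\ne y_e\}|$.

**Theorem 2 (Loss proportional to the disagreement).** *Under (A1) and (A2), the same estimator satisfies, for all data $y$ and every state $u$,*
$$\operatorname{bad}(\hat v)\le\operatorname{bad}(u)+\tfrac{\varepsilon}{2}\,|D(\hat v,u)|. \tag{1}$$
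*In particular, $\operatorname{bad}(\hat v)\le(1+2\varepsilon)\min_u\operatorname{bad}(u)$.*

The approximation ratio alone would not give containment, because a large attack in one region would buy enough slack to ruin the estimate in another. In (1), the slack depends only on where the two states disagree.

Theorem 1 does not subsume the guarantee of [1]. When two explanations conflict, their estimator may protect the one with more bad readings, and their analysis also covers dense noise.

## Scattered attacks, zonal attacks and their assessment

Link two edges of $\Gamma(u,v)$ if they lie on a common face or both have an end in a common ball $B_i$. Call the resulting connected classes *clusters*. A state $u$ is a *single alteration* of $v$ if $\Gamma(u,v)$ is one cluster. The set $D(u,v)$ is its *footprint*.

**Corollary 1 (Local breakdown point near one half).** *Assume (A1)–(A3). Every cluster of $\Gamma(\hat v,v)$ is the edge set of a single alteration whose footprint has a fraction at least $(1-\varepsilon)/2$ in $S$. A voltage magnitude, or the phase difference between any two buses, is recovered exactly if every single alteration that changes it has a smaller attacked fraction. In total, $|\Gamma(\hat v,v)|\le 2L|S|/(1-\varepsilon)$.*

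The fraction one half cannot be exceeded, since attacks on complementary halves of a footprint can produce identical data. Adding an uncompromised sensor can only lower attacked fractions. Hence honest injection sensors never weaken this guarantee.

**Corollary 2 (Damage is bounded by the boundary).** *Assume (A1)–(A3), and let $S$ consist of all sensors that involve a bus of a zone $Z$. Let $\partial Z$ be the set of sensors that involve buses both inside and outside $Z$. Then $\hat v$ gives the true value to all but at most $|\partial Z|/(1-\varepsilon)$ sensors outside $S$, whatever the size of $Z$.*

A given attack scenario can also be assessed. Let $\beta(v,S)$ be the maximum of $|D(u,v)\cap S|/|D(u,v)|$ over states with $D(u,v)\ne\emptyset$. The whole state is recovered, up to rotation, when $\beta<(1-\varepsilon)/2$. It can be made ambiguous when $\beta\ge1/2$.

**Proposition 1 (Assessment).** *Under (A1) and (A2), given $v$ and $S$, one can compute $\beta(v,S)$ within any fixed additive error in polynomial time.*

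## Relating tractability to network and sensor properties

Both structural assumptions matter for Theorem 2.

**Proposition 2 (Hardness).** *(i) If planarity is dropped from (A1), approximating $\min_u\operatorname{bad}(u)$ within some constant factor above one is NP-hard, even under (A2). (ii) If (A2) is dropped, deciding whether this minimum is zero is NP-hard, even on a cycle.*

The closest published approximation schemes concern discrete problems. Baker's method [8] treats planar Markov random fields with finitely many labels [9], with an error proportional to the total score of the whole graph. Schemes with an error proportional to the optimal cost exist for planar multiway cut [10] and for decoding translation-invariant two-dimensional codes [11]. Our unknowns are continuous and our constraints are nonlinear. Moreover, correcting a few lines may require rotating the phases of an arbitrarily large region, so a search over small sets of buses is not enough.

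## Conclusion

For planar networks with abundant noiseless data, polynomial-time computation costs an arbitrarily small amount of containment relative to the counting benchmark. Neither the nonlinearity of the AC equations nor the coupling caused by injections is a barrier.

The algorithm is not practical: its running time is bounded by $n^{2^{\operatorname{poly}(1/\varepsilon)}}$ real-number operations. We prove no bound on bit complexity and no guarantee under dense noise. These questions remain open, as does a fast estimator with the same threshold.

## Method summary

The estimator repeatedly improves its current state. Converting an improvement routine into a guarantee against every competitor follows the idea of certified algorithms [12]. We describe a competitor by its ratio to the current state, which is constant away from the lines where the two disagree.

Each improvement has two steps. The first replaces all possible ratios by a list of polynomial size, combining a theorem of Dvořák and Sereni [13] with cylindrical algebraic decomposition [14, 15]. The second optimizes over the list by dynamic programming. It combines the charging argument of Mitchell's guillotine subdivisions [16] with the Sperner-based partitions of planar graphs in [17, 18].

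---

# Supplementary Material

Section A states the two external results used by the algorithm. Section B builds the improvement routine. Section C derives the containment guarantees, and Section D proves the hardness statements. The proof of one combinatorial lemma is deferred to Section E.

## A. Preliminaries

### A.1 Labeling problems

A *labeling* $z$ assigns a vector $z_i\in\mathbb R^d$ to each bus, where $d$ is a constant. Its energy and its cut are
$$E(z)=\sum_i c_i(z_i)+\sum_{ij\in E(G)}c_{ij}(z_i,z_j),\qquad \operatorname{cut}(z)=\{ij\in E(G):z_i\ne z_j\}.$$
Vertex costs lie in $\mathbb R\cup\{\infty\}$ and edge costs lie in $[0,1]$. Each cost is a given function of the signs of a bounded number of polynomials of degree at most two in its arguments.

### A.2 External results

A graph has *treedepth* at most $t$ if its vertices can be arranged in a rooted forest with at most $t$ levels so that every edge joins a vertex to one of its ancestors.

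**Fact 1 ([13, Corollary 32]).** For every integer $m\ge2$ there is $t=O(m^3\log m)$ with the following property. Every planar graph has a random vertex set that contains each vertex with probability at most $1/m$ and whose removal always leaves treedepth at most $t$.

**Fact 2 (Cylindrical decomposition [14, 15]).** Given $N\geq2$ real polynomials of degree at most two in $k$ variables, there are partitions of $\mathbb R^1,\dots,\mathbb R^k$ into cells, with a sample point in each cell, such that:

- each cell of $\mathbb R^{j+1}$ projects onto a cell of $\mathbb R^j$, and its sample point projects to the sample point of that cell;
- each given polynomial that involves only the first $j$ variables has constant sign on each cell of $\mathbb R^j$.

The sample points can be listed in $N^{2^{O(k)}}$ operations. The degrees of the polynomials whose roots are needed are bounded in terms of $k$.

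## B. Two-step improvement of an estimate

Throughout this section, $m\ge2$ is a fixed integer.

### B.1 Step 1: Reduction to a finite list

**Lemma 1 (One list serves every competitor).** *One can compute in polynomial time a finite set $\Lambda\subset\mathbb R^d$ with the following property. For every labeling $z^*$ there is a labeling $z^\circ$ with values in $\Lambda$ such that*
$$\operatorname{cut}(z^\circ)\subseteq\operatorname{cut}(z^*),\qquad E(z^\circ)\le E(z^*)+\tfrac2m|\operatorname{cut}(z^*)|.$$

*Proof.* Take $t$ from Fact 1, and introduce blocks of variables $\xi_1,\dots,\xi_t\in\mathbb R^d$. For each polynomial $p$ defining a vertex cost, form $p(\xi_a)$ for all $a\le t$. For each polynomial defining an edge cost, form $p(\xi_a,\xi_b)$ for all $a,b\le t$, including $a=b$. Apply Fact 2 to these $O(n)$ polynomials. Let $\Lambda$ consist of all blocks of all sample points in dimensions $d,2d,\dots,td$.

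Given $z^*$, contract every edge outside its cut. This gives a planar graph $H$, each of whose vertices carries one label. By Fact 1 and averaging, some $Y\subseteq V(H)$ is incident with at most $2|\operatorname{cut}(z^*)|/m$ of the cut edges and leaves treedepth at most $t$. Take a forest witnessing this, and add the vertices of $Y$ as isolated roots.

For a vertex $x$ at level $a$, concatenate the labels on the path from its root to $x$. This is a point of $\mathbb R^{ad}$. Give $x$ the last block of the sample point of the cell containing it. Because sample points are compatible with projection, the new labels along the entire path form exactly that sample point. Pull the new labels back to $G$ to obtain $z^\circ$.

Contracted edges still have equal labels. Sign invariance preserves all vertex costs and the costs of all contracted edges. It also preserves the cost of each cut edge not incident with $Y$, since the ends of such an edge lie on one root path. Each remaining edge increases the energy by at most one. ∎

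The algorithm computes only $\Lambda$. It never needs $H$ or $Y$.

### B.2 Step 2: Optimization over the list

Subdivide every edge of $G$ by a *midpoint*. Put a vertex in every face, and join it to every occurrence of a bus or midpoint on the boundary walk of that face. The result is a plane multigraph $X$ whose regions are triangles. From now on, “face” means a face of $G$ or the corresponding vertex of $X$.

We label $X$ as follows.

- A bus $i$ takes a label $\lambda\in\Lambda$, at cost $c_i(\lambda)$.
- The midpoint of $ij$ takes a pair $(\lambda,\mu)\in\Lambda^2$, at cost $c_{ij}(\lambda,\mu)$, or the symbol $\star$, at cost one.
- A face takes $\star$, at no cost.

The labeling is *valid* if every pair agrees with the labels of its two buses. The restriction of a valid labeling to the buses has energy at most its cost.

Fix a face $o$. The *height* of a face is its distance from $o$ in the dual graph. For every other face, fix a parent edge leading to a face of height one less. Following parents gives a path in $X$, alternating between faces and midpoints, which we call a *descent*.

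For $h\ge1$, let $K$ be a component of the dual subgraph induced by the faces of height at least $h$. The other faces are connected to $o$ by descents that avoid $K$. By planar duality, the edges between $K$ and its complement therefore form a simple cycle of $G$. We view this as a cycle of $X$ and call it a *ring*. Its *inside* consists of the vertices of $X$ strictly on the side of $K$. Each edge of the ring separates a face of height $h$ in $K$ from a face of height $h-1$. The definitions give the following properties.

- **(R1)** A midpoint lies on at most one ring, and a descent meets a ring at most once. The parent edge of a face lies on a ring that has this face inside.
- **(R2)** Any two sets $K$ are nested or disjoint, and there is no dual edge between disjoint ones. If the parent of a face belongs to $K$, so does the face.

**Definition 1 (Pieces, parts and layouts).** A *piece* is one of the following labeled subsets of $V(X)$:

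1. a single vertex with any allowed label;
2. a segment of a descent, labeled $\star$ throughout;
3. a ring or a subpath of a ring, with labels induced by a $\Lambda$-labeling of the buses that changes across at most $m$ of its midpoints.

A *part* is a nonempty union of at most ten pieces. Where pieces overlap, $\star$ overrides a pair, and otherwise the labels must agree.

A *layout* removes all vertices of $X$, starting with the part $\{o\}$. Each later step removes a part contained in one remaining component. After each step, every remaining component must have neighbors in at most three removed parts.

**Lemma 2 (A cheap layout exists).** *For every labeling $z^\circ$ with values in $\Lambda$, some layout gives a valid labeling of $X$ with cost at most $E(z^\circ)+3|\operatorname{cut}(z^\circ)|/m$.*

The proof is in Section E.

**Lemma 3 (Optimization over the list).** *In time $(n|\Lambda|)^{O(m)}$ one can find a labeling $z$ such that $E(z)\le E(z^\circ)+3|\operatorname{cut}(z^\circ)|/m$ for every labeling $z^\circ$ with values in $\Lambda$.*

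*Proof.* A ring piece is specified by its location, at most $m$ positions of change, and at most $m+1$ labels. So there are $(n|\Lambda|)^{O(m)}$ parts.

A subproblem consists of at most three disjoint parts and a component $C$ of $X$ minus their union. To solve it, try each part $T\subseteq C$ that satisfies two conditions. First, validity holds within $T$ and between $T$ and the given parts. Second, each component of $C-T$ has neighbors in at most three of the parts now present. Each such component, with its neighboring parts, is a smaller subproblem. Add their values to the cost of $T$, and minimize over $T$, assigning the value $\infty$ if no choice exists.

Starting from the components of $X-o$, this recursion finds a cheapest valid layout. Lemma 2 gives the bound. ∎

### B.3 From labels to voltages

**Proposition 3 (Improvement routine).** *Assume (A1) and fix $\delta>0$. Given data $y$, weights $w_e\in[-1,1]$ and a state $u$, put $F(x)=\sum_e w_e\mathbf 1[h_e(x)\ne y_e]$. One can compute in polynomial time a state $u^+$ such that*
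$$F(u^+)\le F(x)+\delta\,|\Gamma(u,x)|\qquad\text{for every state }x.$$

*Proof.* Let $b=\max_i|B_i|$, which is bounded by a constant, and let $P=\kappa b$. List each $B_i$ in $b$ slots, starting with $i$ and repeating $i$ as padding. A label $\lambda\in\mathbb C^b=\mathbb R^{2b}$ is *admissible* at $i$ if its entries are nonzero and repeated slots agree. It then proposes the voltage $u_k\lambda(k)$ for each $k\in B_i$.

For an admissible label, let $Pc_i(\lambda)$ be the total weight of the sensors hosted at $i$ that disagree with the proposal. Otherwise set $c_i(\lambda)=\infty$. Let $c_{ij}$ be one if the two labels give different values to some common bus, and zero otherwise. These costs have the form required in Section A.1. Compute $z$ by Lemmas 1 and 3.

Given a state $x$, let $z_i^*$ list the ratios $x_k/u_k$ for $k\in B_i$. Then $PE(z^*)=F(x)$. If $ij\in\operatorname{cut}(z^*)$, the ratio is not constant on the connected set $B_i\cup B_j$. Hence this set contains an edge $kl\in\Gamma(u,x)$. A given $kl$ arises for at most $b\Delta$ edges $ij$, since $i$ or $j$ must lie in $B_k$. Therefore
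$$PE(z)\le F(x)+\frac{5Pb\Delta}{m}\,|\Gamma(u,x)|.$$

In particular, all labels of $z$ are admissible. Define $u_i^+=u_iz_i(i)$. Suppose no edge within $B_i$ has cost one. Along a shortest path from $i$ to any $k\in B_i$, every ball contains $k$, so all labels agree about $k$. The proposal at $i$ then equals $u^+$ on $B_i$.

An edge of cost one lies within at most $b$ balls, whose centers host at most $P$ sensors in total. It follows that $F(u^+)\le PE(z)$. Taking $m\ge5Pb\Delta/\delta$ completes the proof. ∎

## C. Containment guarantees

### C.1 Proof of Theorem 2

Start from $u=(1,\dots,1)$. Apply Proposition 3 with all weights equal to one and $\delta=\varepsilon/(2L)$. Replace $u$ by $u^+$ if $\operatorname{bad}(u^+)<\operatorname{bad}(u)$, and otherwise return $\hat v=u$. There are at most $\kappa n+1$ rounds.

At termination, every state $x$ satisfies
$$\operatorname{bad}(\hat v)\le\operatorname{bad}(\hat v^+)\le\operatorname{bad}(x)+\delta|\Gamma(\hat v,x)|.$$
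Assumption (A2) gives (1). A sensor in $D(\hat v,x)$ disagrees with at least one of the two states, so $|D(\hat v,x)|\le\operatorname{bad}(\hat v)+\operatorname{bad}(x)$. This gives the ratio $(2+\varepsilon)/(2-\varepsilon)\le1+2\varepsilon$. ∎

### C.2 Proof of Theorem 1

(i) Let $u'$ be a repair of $\hat v$. Write $a=|D(\hat v,u')\cap S|$ and $r=|D(\hat v,u')\setminus S|$. The repair satisfies $r$ honest sensors that $\hat v$ violates, and it loses at most $a$ other sensors. By (1), $r-a\le\frac\varepsilon2(r+a)$. Thus
$$\pi(\hat v)\ge\frac{2-\varepsilon}{2+\varepsilon}\ge1-\varepsilon. \tag{2}$$
If $\tau(\hat v)\ne\tau(v)$, then (2) gives $\alpha(\tau;v,S)\ge1-\varepsilon$.

(ii) Choose $u$ with $\tau(u)\ne\tau(v)$ and $\pi(u)\ge1$. Let the attacker report $h_e(u)$ on $S$. The resulting data also arise from $u$ by falsifying $D(u,v)\setminus S$. If this set is empty, there is nothing more to prove.

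Otherwise, let $v'$ be any state that agrees with the data outside $S$. It is a repair of $u$, so
$$\operatorname{bad}(v')=|D(u,v')\cap S|\ge|D(u,v')\setminus S|=\operatorname{bad}(u).\qquad∎$$

### C.3 Proof of Corollary 1

Let $\zeta_i=\hat v_i/v_i$, and let $Q$ be a cluster. We define a vector $\zeta^Q$. Its modulus is $|\zeta_i|$ at the ends of edges of $Q$, and one elsewhere. Its phase increment equals that of $\zeta$ on edges of $Q$, and zero on other edges.

On each face, either all nonzero increments of $\zeta$ are retained or none are. So the increments sum to zero modulo $2\pi$ around every face, and hence around every cycle. They therefore define phases up to a common rotation.

If $|\zeta_i|\ne1$, all edges at $i$ belong to one cluster. It follows that $\Gamma(v\zeta^Q,v)=Q$, with products taken entrywise. On a ball that $Q$ touches, no other cluster is present, so $\zeta^Q$ is a rotation of $\zeta$. On every other ball, $\zeta^Q$ is a constant of modulus one.

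Consequently the footprints $D_Q=D(v\zeta^Q,v)$ partition $D(\hat v,v)$. Moreover, $\hat v/\zeta^Q$ reads like $v$ on $D_Q$ and like $\hat v$ elsewhere. Either $D_Q\subseteq S$, or this state is a repair and (2) applies. In both cases,
$$|D_Q\cap S|\ge(1-\varepsilon)|D_Q\setminus S|,\qquad\text{so}\qquad |D_Q\cap S|\ge\tfrac{1-\varepsilon}2|D_Q|.$$

The product of the vectors $\zeta^Q$ is a rotation of $\zeta$. Any magnitude or phase difference that $\hat v$ gets wrong is therefore changed by some $v\zeta^Q$. Finally, summing over $Q$ and using (A2) bounds $|\Gamma(\hat v,v)|$. ∎

### C.4 Proof of Corollary 2

Let $u'$ equal $\hat v$ on $Z$ and $v$ elsewhere. Then $D(\hat v,u')\cap S\subseteq\partial Z$ and $D(\hat v,u')\setminus S=D(\hat v,v)\setminus S$. If the last set is nonempty, $u'$ is a repair, and (2) gives the bound. ∎

### C.5 Proof of Proposition 1

Let $\eta$ be the desired accuracy. For each multiple $\gamma\in[0,1]$ of $\eta/2$, apply Proposition 3 to the state $v$, with data $h(v)$, weights $w_e=\gamma-\mathbf 1[e\in S]$, and $\delta=\eta/(4L)$. Here
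$$F(x)=\gamma|D(x,v)|-|D(x,v)\cap S|.$$
If $\beta\ge\gamma+\eta/2$, a maximizing state $x$ has $F(x)+\delta|\Gamma(v,x)|<0$. The output then has negative $F$, so its attacked fraction exceeds $\gamma$. The largest fraction found, or zero if none is found, lies in $[\beta-\eta,\beta]$. ∎

## D. Proof of Proposition 2

Use lossless lines of unit reactance, for which $p_{ij}=\operatorname{Im}(v_iv_j^*)$ and $q_{ij}=|v_i|^2-\operatorname{Re}(v_iv_j^*)$.

(i) Take a cubic graph. At each bus, place seven magnitude sensors that read one. At one end of each line, report $p=0$ and $q=2$. Assumption (A2) holds with $L=3$.

Resetting a wrong magnitude to one gains seven sensors and loses at most six, so an optimal state has unit magnitudes. A line with no bad reading then has $v_i=-v_j$, and such lines form a bipartite graph. Conversely, voltages $\pm1$ cause exactly one bad reading on each uncut line. Hence the minimum of $\operatorname{bad}$ is the number of edges minus the maximum cut.

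This minimum is at most the maximum cut. A $(1+\eta)$-approximation of it would thus give a $(1-\eta)$-approximation of the maximum cut, which is NP-hard on cubic graphs for some $\eta>0$ [19].

(ii) Take an instance of Exact Cover with ground set $U$ and sets $A_1,\dots,A_k$. Give the elements $a\in U$ Gaussian primes $g_a$ whose norms are the first $|U|$ primes congruent to 1 modulo 4. By unique factorization, the unit complex numbers $g_a/g_a^*$ are multiplicatively independent. Put $\omega(A)=\prod_{a\in A}g_a/g_a^*$.

Use a cycle on buses $0,\dots,k$, with all magnitudes reported as one. On line $(j-1,j)$ report only $q=1-\operatorname{Re}\omega(A_j)$. This forces $v_{j-1}v_j^*=\omega(A_j)^{\pm1}$. On the closing line, report both flows so as to force
$$v_0v_k^*=\omega(U)^2\Big/\prod_j\omega(A_j).$$
The readings are consistent exactly when the signs can be chosen so that the sets with a plus sign partition $U$. All data are rational and have polynomial length. ∎

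## E. Proof of Lemma 2

Call the midpoints of $\operatorname{cut}(z^\circ)$ *marked*. We build the layout while maintaining three properties:

- every removed part is connected;
- the union of the removed parts is connected;
- the parts adjacent to any remaining component are pairwise adjacent.

Since $X$ has no $K_5$ minor, a remaining component then has at most three adjacent parts. The properties hold after removing $\{o\}$. Let $C$ be a remaining component, with adjacent parts $T_1,\dots,T_k$, where $1\le k\le3$. To continue, it suffices to find a connected part $T\subseteq C$ adjacent to every $T_j$.

**Dark midpoints and hills.** A ring contained in $C$ is *light* if it has fewer than $m$ marked midpoints. A ring not contained in $C$ meets $C$ in paths, called *arcs*, whose ends are adjacent to removed vertices. A ring midpoint in $C$ is *dark* in either of two cases:

- its ring is contained in $C$ and is not light;
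- its arc has at least $m$ marked midpoints on each side of it.

A *hill* is a maximal inside of a light ring. The removed set is connected, contains $o$, and avoids that ring, so every hill lies in $C$. By (R2), hills are disjoint, and the ring of a hill meets no hill.

Every bus or midpoint outside the hills is incident with a face outside the hills. Indeed, if all its incident faces were in hills, (R2) would put them in the same hill, and the vertex would be inside that hill.

**Legs.** For each $x\in C$ outside the hills, define a walk called its *leg*. The walk stops whenever its next vertex would leave $C$.

Start at $x$. If $x$ is not a face, move to an incident face outside the hills. Follow the descent until it reaches a midpoint that is not dark. By (R2), the faces visited stay outside the hills. By (R1), the midpoint reached is therefore not on a light ring. It must lie on an arc with fewer than $m$ marked midpoints on one side. Follow that side to the end of the arc.

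Every leg ends next to a removed vertex, because $o$ has been removed. Color $x$ by the index $j$ of a part $T_j$ containing such a vertex. Give all vertices of each hill the color of one fixed vertex on its ring. Give the vertices of $T_j$ the color $j$.

**Claim.** There are $k$ pairwise adjacent vertices with distinct colors, at least one of which is in $C$.

For $k=1$, take any vertex of $C$. For $k=2$, take an edge where the color changes along a path from $T_1$ through $C$ to $T_2$.

For $k=3$, choose a cycle formed by one path in each $T_j$ and three connecting edges. Consider the closed disc that it bounds and that contains $C$. Each $T_j$ meets this disc in a connected set. Replace the exterior of the disc by one vertex adjacent to all three paths.

No component of $X-(T_1\cup T_2\cup T_3)$ in the disc, other than $C$, can be adjacent to all three parts. Otherwise that component, $C$ and the exterior vertex would give a $K_{3,3}$ minor. Likewise, no triangular region in the disc has a corner in each $T_j$, since a vertex placed in it would give the same minor.

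Give each of these other components the color of one adjacent $T_j$. Every triangle that meets such a component then has at most two colors. The boundary of the disc has exactly one edge with colors 1 and 2. Sperner's parity argument gives a triangle with all three colors, and it must have a corner in $C$. This proves the claim.

**The next part.** Take the vertices given by the claim. If none lies in a hill, let $T$ be the union of the legs of those that lie in $C$.

If one lies in a hill, all of them lie in that hill or on its ring $R$. Replace any in the hill by the fixed vertex of $R$, which has the same color. Let $T$ be the union of $R$ and the legs of the resulting vertices.

In both cases $T$ is connected, lies in $C$, and is adjacent to every $T_j$. Label its faces $\star$, and also label $\star$ the dark midpoints traversed by its descents. Give all its other vertices the labels induced by $z^\circ$.

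Each leg consists of at most three pieces: its first vertex, a segment of a descent, and a ring path with at most $m$ marked midpoints. With $R$ there are at most ten pieces, so $T$ is a part. Repeating the construction gives a valid layout. Its cost is at most $E(z^\circ)$ plus the number of starred midpoints.

**Counting the stars.** Define a potential on the vertices not yet removed. An intact ring with $w$ marked midpoints contributes $w$. For any other ring, each maximal remaining subpath with $w$ marked midpoints contributes $\max(w-m,0)$. The potential is nonnegative, starts at no more than $|\operatorname{cut}(z^\circ)|$, and never increases when a vertex is removed.

Removing a dark midpoint lowers the potential by at least $m$. On an intact ring we have $w\ge m$, and the contribution falls from $w$ to at most $w-m$. On an arc, both new arcs have at least $m$ marked midpoints, and the contribution falls from $w-m$ to at most $w-2m$.

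One step uses at most three descents, so by (R1) it stars at most three midpoints on any ring. To account for the step, first remove one starred midpoint from each ring that has one, and then remove the rest of $T$. Distinct rings share no midpoints, so the potential falls by at least $m/3$ per starred midpoint. The total number of starred midpoints is therefore at most $3|\operatorname{cut}(z^\circ)|/m$. ∎
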